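# A Sharp Sampling Condition for Mixed Bernstein-Fourier Transcriptions of Regular Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed Bernstein-Fourier transcription imposes an optimal control problem at $n_t+1$ equidistant nodes, using polynomials of degree $n_B$ together with $n_F$ harmonics. Its covector mapping theorem, due to Mudrik, Kragelund, and Kaminer, requires $(n_B^2+n_F^2)/n_t\to0$ and assumes that the discrete solutions converge uniformly. We replace that assumption by conditions on the continuous problem and find the exact sampling requirement. We treat smooth nonlinear problems with endpoint and mixed path constraints, near an extremal satisfying linear independence, controllability, and coercivity conditions. Its control and path multiplier are Lipschitz, and the derivative of the control has bounded variation. Suppose that $n_B\to\infty$, that $n_B(n_B+n_F)/n_t\to0$, and that the constraint tolerance is selected by a penalty rule. Then there are local minimizers that converge uniformly, with multipliers that converge weakly and reconstructed costates that converge uniformly, all at an explicit rate. The sampling condition is necessary for this class: without it, uniform convergence fails on a scalar linear-quadratic problem for every choice of tolerances. The analysis rests on a Markov inequality of sharp order $n_B(n_B+n_F)$ for the mixed space.

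## I. Introduction

Trajectories for autonomous vehicles are commonly planned by transcribing an optimal control problem into a nonlinear program (NLP). When sensors run at a fixed rate, equidistant nodes are a natural choice. Building on Bernstein transcriptions [1, 2], Mudrik, Kragelund, and Kaminer [3] proposed to represent states and controls on such a grid as sums of a polynomial of degree $n_B$ and a trigonometric polynomial of degree $n_F$.

A covector mapping theorem relates the multipliers of the NLP to the costates of the maximum principle. The theorem in [3] has two parts. A relaxed Karush-Kuhn-Tucker (KKT) system, supplemented by closure conditions, is feasible with vanishing tolerances when $(n_B^2+n_F^2)/n_t\to0$. If its optimal solutions converge uniformly, their limit is optimal and satisfies the continuous necessary conditions. The convergence is a hypothesis, as it is in [1, 2, 4]. The recent Bernstein theorem of Cichella et al. [5] dispenses with closure conditions but retains convergence assumptions. Ispiryan et al. [6] develop a related Fourier transcription with endpoint corrections and test it numerically.

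Convergence has been derived from properties of the continuous problem for other schemes. These include Euler's method [7], a pseudospectral method for feedback linearizable systems [8], and Gauss collocation with control constraints [9]. They use either local approximations or nodes that cluster at the endpoints. On an equidistant grid, controlling a polynomial of degree $n_B$ requires of the order of $n_B^2$ nodes [10, 11]. For the mixed space, general inequalities for exponential sums [12] suggest the square of the dimension, in agreement with [3]. We show that the governing quantity is instead

$$\kappa=\frac{n_B(n_B+n_F)}{n_t}.$$

We make four contributions.

1. We prove a Markov inequality of order $n_B(n_B+n_F)$ for the mixed space (Theorem III.1).
2. Under Assumptions 1–3 below, and with either of two explicit tolerance rules, we prove that the NLP has local minimizers with uniform error $O(\kappa+n_B^{1/2}(n_B+n_F)^{-\beta})$ for any fixed $\beta\in(1/2,1)$, once $n_B$ is large and $\kappa$ is small (Theorem IV.1).
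3. With the penalty rule, we obtain the same rate for exact KKT multipliers in a weak norm and for reconstructed costates in the uniform norm (Theorem V.2). No convergence is assumed, and no closure condition is added to the NLP.
4. We exhibit a problem in this class on which every local minimizer has control error at least $c\min(1,\kappa)$, for every tolerance and all $n_B\ge7$ (Theorem VI.1).

Our assumptions on the continuous problem are stronger than those of [3], and they exclude active pure state constraints. Under the hypotheses of [3] alone, we also show that its feasibility statement needs only $(n_B+n_F)/n_t\to0$ (Theorem V.1).

Section II fixes the notation, and Sec. III studies the mixed space. Sections IV and V treat the primal and dual problems. Section VI presents the example, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Mathematical Background

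We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\|g\|_{\rm Lip}=\|g\|_\infty+\|\dot g\|_\infty$. The modulus of continuity of $g$ is $W_g$. The letters $C,c$ denote positive constants independent of $n_B,n_F,n_t$, whose values may change from line to line.

### A. Mixed Approximation

For $n_B\ge1$ and $n_F\ge0$, the *basis functions* are the Bernstein polynomials $b_{j,n_B}(t)=\binom{n_B}{j}t^j(1-t)^{n_B-j}$, the constant $1/2$, and $\cos2\pi jt$, $\sin2\pi jt$ for $1\le j\le n_F$. Their span $\mathcal V=\mathcal V(n_B,n_F)$ is closed under differentiation. A vector function belongs to $\mathcal V$ if its components do. Set

$$d=n_B+n_F,\qquad M=n_Bd,\qquad \kappa=M/n_t.$$

**Lemma II.1.** Let $1\le r<n_B$. For every $g\in W^{r,\infty}(0,1)$ there is $v\in\mathcal V(n_B-1,n_F)$ with $\|g-v\|_\infty\le C_rd^{-r}\|g\|_{W^{r,\infty}}$.

*Proof.* Jackson's theorems [13, Chap. 7] give the error $C_rN^{-r}\|g\|_{W^{r,\infty}}$ for algebraic polynomials of degree $N\ge r$. They give the same error for trigonometric polynomials of degree $N$ if the periodic extension of $g$ is in $W^{r,\infty}$. If $n_F<n_B$, use the first statement. Otherwise use Krylov's polynomial subtraction (see [14]): remove the jumps $g^{(l)}(1)-g^{(l)}(0)$, $l<r$, with Bernoulli polynomials of degree at most $r$, and apply the second statement. ∎

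Antiderivatives of elements of $\mathcal V(n_B-1,n_F)$ lie in $\mathcal V$. Applying the lemma to $\dot g$ therefore approximates $g$ and $\dot g$ simultaneously.

### B. Equal-Weight Quadrature

Let $\tau=1/n_t$, $t_k=k\tau$, and $w=1/(n_t+1)$. Define

$$\langle G\rangle=w\sum_{k=0}^{n_t}G(t_k),\qquad \mathcal E(G)=\langle G\rangle-\int_0^1G\,dt.$$

Since $t_k\in[kw,(k+1)w]$, the rule is a Riemann sum. Hence, for continuous $G$,

$$|\mathcal E(G)|\le\min\{W_G(w),\ w\operatorname{Var}(G)\}.\tag{1}$$

## III. Mixed Bernstein-Fourier Space on a Uniform Grid

### A. A Markov Inequality

**Theorem III.1.** There is an absolute constant $C_0$ such that, for all $n_B\ge1$, $n_F\ge0$, and $v\in\mathcal V$,

$$\|\dot v\|_2\le C_0M\|v\|_2,\qquad \|v\|_\infty\le C_0\sqrt M\,\|v\|_2.\tag{2}$$

The starting point, also used by Adcock, Hansen, and Shadrin [15], is that the $k$th Fourier coefficient of a polynomial is a polynomial in $1/k$. Here only the coefficients with $|k|>n_F$ carry this information. We exploit them through a Gaussian weight.

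*Proof.* Put $m=n_B$, normalize $\|v\|_2=1$, and let $\hat v_k=\int_0^1v\,\mathrm e^{-2\pi\mathrm ikt}dt$. Let $p$ be the polynomial part of $v$. Repeated integration by parts gives

$$k\hat v_k=q(1/k)\quad(|k|>n_F),\qquad q(s)=-\sum_{l=0}^{m-1}\frac{p^{(l)}(1)-p^{(l)}(0)}{(2\pi\mathrm i)^{l+1}}s^l.$$

For every integer $k$, the $k$th coefficient of $\dot v$ is $2\pi\mathrm i(k\hat v_k-q(0))$.

Set $a=64\sqrt m\,d$ and $\phi(y)=q(y/a)\mathrm e^{-y^2/2}$. In this proof, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. The function $\phi$ is a combination of the first $m$ Hermite functions. These are orthogonal eigenfunctions of $-\partial_y^2+y^2$ with eigenvalues $1,3,\dots,2m-1$. Consequently,

$$\|\phi'\|^2+\|y\phi\|^2\le2m\|\phi\|^2,\qquad \sup|\phi|^2\le\|\phi\|\|\phi'\|\le\sqrt{2m}\,\|\phi\|^2.\tag{3}$$

In particular, the region $|y|>4\sqrt m$ carries at most one eighth of $\|\phi\|^2$.

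For $|k|\ge16d$, let $I_k$ be the interval between $a/k$ and $a/(k+\operatorname{sgn}k)$. These intervals tile $[-4\sqrt m,4\sqrt m]\setminus\{0\}$, and $|I_k|\le a/k^2\le\sqrt m/(4d)$. Thus

$$\int_{I_k}|\phi|^2\le2|I_k||\phi(a/k)|^2+|I_k|^2\int_{I_k}|\phi'|^2\le2a|\hat v_k|^2+\frac m{16d^2}\int_{I_k}|\phi'|^2.$$

Sum over $k$ and use Parseval's identity, Eq. (3), and $m\le d$. This gives $\frac78\|\phi\|^2\le2a+\frac18\|\phi\|^2$, so $\|\phi\|^2\le3a$.

The function $\phi_1=\phi'+y\phi=a^{-1}q'(y/a)\mathrm e^{-y^2/2}$ also satisfies Eq. (3), and $\|\phi_1\|^2\le4m\|\phi\|^2$. Since $a\sqrt m=64M$, we obtain

$$|q(0)|^2\le CM,\qquad \sup_{|s|\le1/a}|q'(s)|^2\le CM^3.$$

Split Parseval's sum for $\dot v$ at $k_0=64M\ge a$:

$$\frac{\|\dot v\|_2^2}{4\pi^2}=\sum_{|k|\le k_0}|k\hat v_k-q(0)|^2+\sum_{|k|>k_0}|q(1/k)-q(0)|^2\le2k_0^2+Ck_0M+\frac{CM^3}{k_0}\le CM^2.$$

The second bound in Eq. (2) follows from $\|v\|_\infty^2\le\|v\|_2^2+2\|v\|_2\|\dot v\|_2$. ∎

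Both orders in Eq. (2) are sharp, as shown at the end of Appendix D.

### B. Quadrature Estimates

**Lemma III.2.** Let $g$ be Lipschitz. If $C_0\kappa\le1$, then for $v,v_1,v_2\in\mathcal V$,

$$|\mathcal E(gv_1v_2)|\le C\kappa\|g\|_{\rm Lip}\|v_1\|_2\|v_2\|_2,\tag{4}$$

$$|\mathcal E(gv)|\le C\tau\sqrt M\,\|g\|_{\rm Lip}\|v\|_2.\tag{5}$$

With no condition on $\kappa$, for integers $|j|\le n_t/2$,

$$|\mathcal E(g\,\mathrm e^{2\pi\mathrm ijt})|\le C\tau\|g\|_{\rm Lip}.\tag{6}$$

*Proof.* Equation (4) follows from Eqs. (1) and (2).

For Eq. (5) we use the operator form of the Euler-Maclaurin formula. The function $B(s)=(\mathrm e^s-1)^{-1}-s^{-1}$ is analytic in $|s|<2\pi$. Differentiation $D$ on $(\mathcal V,\|\cdot\|_2)$ satisfies $\|\tau D\|\le1$. Hence $y=B(\tau D)v\in\mathcal V$ has $\|y\|_2\le C\|v\|_2$. Averaging over $[t,t+\tau]$ acts on $\mathcal V$ as $(\mathrm e^{\tau D}-1)/(\tau D)$, and $1+sB(s)=s/(\mathrm e^s-1)$. Therefore

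$$\tau v(t_k)=\int_{t_k}^{t_{k+1}}(v+\tau\dot y)\,dt.$$

Multiply by $g(t_k)$ and sum over $k<n_t$. The left side then differs from $\langle gv\rangle$ by at most $2\tau\|gv\|_\infty$. On the right, replace $g(t_k)$ by $g(t)$ and integrate $\tau g\dot y$ by parts. The result is

$$|\mathcal E(gv)|\le C\tau\|g\|_{\rm Lip}\big(\|v\|_\infty+\|y\|_\infty+\tau\|\dot y\|_2\big).$$

Equation (2) now gives Eq. (5). The same computation with $v=\mathrm e^{2\pi\mathrm ijt}$ and $y=B(2\pi\mathrm ij\tau)v$ gives Eq. (6). ∎

## IV. Optimal Motion Planning Problem

### A. Problem Formulation

Write $z=(x,u)$ for the state and control, and $x_e=(x(0),x(1))$.

**Problem $P$.** Minimize $E(x_e)+\int_0^1F(z)\,dt$ subject to $e(x_e)=0$ and, on $[0,1]$, $\dot x=f(z)$ and $h(z)\le0$.

The transcription of [3], with tolerance $\delta\ge0$, is the following.

**Problem $P_n$.** Minimize $J_n(z)=E(x_e)+\langle F(z)\rangle$ over $z\in\mathcal V$ subject to $\Delta(z)\le\delta$, where

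$$\Delta(z)=\max\Big\{|e(x_e)|,\ \max_k|f(z(t_k))-\dot x(t_k)|,\ \max_{k,i}h_i(z(t_k))\Big\}.$$

Our assumptions involve the necessary conditions for Problem $P$. Let $\mathcal L=F+\lambda^Tf+\mu^Th$ and $\Lambda=E+\nu^Te$. Subscripts $x,u,z$ denote partial derivatives, and primes on $E,e,\Lambda$ denote derivatives in $x_e$.

**Problem $P_\lambda$.** Find $z$ feasible for Problem $P$ and $(\lambda,\mu,\nu)$ such that

$$\mu\ge0,\quad\mu^Th=0,\quad\dot\lambda^T=-\mathcal L_x,\quad\mathcal L_u=0,\quad(-\lambda^T(0),\lambda^T(1))=\Lambda'.\tag{7}$$

### B. Analysis

For variations $\zeta=(\xi,\omega)\in Z=H^1\times L^2$, put

$$\|\zeta\|_Z^2=\|\zeta\|_2^2+\|\dot\xi\|_2^2,\qquad\|\zeta\|_Y=\|\zeta\|_\infty+\|\dot\xi\|_\infty.$$

A star denotes evaluation at the solution in the first assumption.

**Assumption 1.** The functions $E,F,f,e,h$ are $C^\infty$. Problem $P_\lambda$ has a solution $(z^*,\lambda^*,\mu^*,\nu^*)$ in which $u^*$ and $\mu^*$ are Lipschitz and $\dot u^*$ has bounded variation.

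**Assumption 2.** There is $\sigma>0$ for which the sets $A_i=\{t\in[0,1]:h_i^*(t)\ge-\sigma\}$ have two properties.

(i) For every $t$, the rows $h_{i,u}^*(t)$ with $t\in A_i$ are linearly independent.

(ii) For every vector $b$, there is $\zeta\in Z$ with $\dot\xi=f_z^*\zeta$, $e'(x_e^*)\xi_e=b$, and $h_{i,z}^*\zeta=0$ a.e. on $A_i$ for each $i$.

**Assumption 3.** There is $\alpha>0$ such that

$$\Omega(\zeta):=\xi_e^T(\Lambda'')^*\xi_e+\int_0^1\zeta^T\mathcal L_{zz}^*\zeta\,dt\ge\alpha\|\zeta\|_Z^2$$

whenever $\dot\xi=f_z^*\zeta$, $e'(x_e^*)\xi_e=0$, and $h_{i,z}^*\zeta=0$ a.e. on $\{\mu_i^*>\sigma\}$ for each $i$.

Assumptions 2 and 3 are of the type used for Euler's method in [7]. Assumption 1 allows the corners that occur when a path constraint becomes active.

Fix $\beta\in(1/2,1)$ and $K\ge K_0+2$, where $K_0=|\nu^*|+\max_t\big(|\lambda^*|+\sum_i\mu_i^*\big)$. Define

$$\varepsilon_n=\frac{n_B(n_B+n_F)}{n_t}+\frac{\sqrt{n_B}}{(n_B+n_F)^\beta}.\tag{8}$$

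**Theorem IV.1 (Convergence).** Under Assumptions 1–3, there are $\rho,\kappa_0,n_0,C>0$ such that the following holds whenever $n_B\ge n_0$, $n_F\ge0$, and $\kappa\le\kappa_0$. Let $\mathcal B=\{z\in\mathcal V:\|z-z^*\|_Y\le\rho\}$, and consider either problem:

(a) minimize $J_n$ over $\mathcal B$ subject to $\Delta\le\delta:=d^{-3}$;

(b) minimize $J_n+K\Delta$ over $\mathcal B$, and let $\delta$ be the value of $\Delta$ at the minimizer.

A minimizer exists. Every minimizer $z_n$ is interior to $\mathcal B$, is a local minimizer of Problem $P_n$ with tolerance $\delta$, and satisfies

$$\|z_n-z^*\|_Y\le C\varepsilon_n,\qquad\|z_n-z^*\|_Z^2+\delta\le C\varepsilon_n^2/M.\tag{9}$$

Appendix A contains the proof. Rule (b) is the classical exact penalty [16], used here to select the tolerance. Both rules differ from the one in [3], which involves moduli of continuity of the unknown solution.

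**Remark 1.** The degree $n_B\ge n_0$ may stay fixed while $n_F\to\infty$. Convergence then needs only $n_t/n_F\to\infty$, whereas the coupling in [3] is quadratic in $n_F$. The Bernstein-only case $n_F=0$ is also included.

**Remark 2.** If $f,e$ are affine and $E,F,h_i$ are convex, then $z_n$ is a global minimizer of Problem $P_n$.

## V. Necessary Conditions and the Covector Mapping

### A. Problem Formulation

A *KKT multiplier* of Problem $P_n$ at $z_n$ is a family $(\nu_n,p_k,q_k)$ such that

$$J_n'(z_n)\zeta+\nu_n^Te'\xi_e+\sum_{k=0}^{n_t}\Big[p_k^T(f_z\zeta-\dot\xi)(t_k)+q_k^T(h_z\zeta)(t_k)\Big]=0\quad\text{for all }\zeta\in\mathcal V,\tag{10}$$

and

$$\nu_n^Te=\delta|\nu_n|,\quad p_k^T(f-\dot x_n)(t_k)=\delta|p_k|,\quad q_k\ge0,\quad q_{k,i}\big(h_i(z_n(t_k))-\delta\big)=0.\tag{11}$$

All data are evaluated at $z_n$. The *mass* of the multiplier is $|\nu_n|+\sum_k|p_k|+\sum_{k,i}q_{k,i}$.

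The analysis in [3] concerns a relaxed system, which we write in scaled variables.

**Problem $P_{n\lambda}$.** Find $z$ feasible for Problem $P_n$, functions $\lambda,\mu\in\mathcal V$, and $\nu$ such that, for every node $t_k$, index $i$, and basis function $\chi$,

$$|(\mu^Th)(t_k)|\le\delta_D,\quad\mu_i(t_k)\ge-\delta_D,\quad|(-\lambda^T(0),\lambda^T(1))-\Lambda'|\le\delta_D,\quad|\langle\mathcal L_u\chi\rangle|\le\delta_D,\tag{12}$$

$$\big|\Lambda_{x(0)}\chi(0)+\Lambda_{x(1)}\chi(1)+\langle\mathcal L_x\chi-\lambda^T\dot\chi\rangle\big|\le\delta_D.\tag{13}$$

If these hold, then $(z,w\lambda,w\mu,\nu)$ solves the system of [3], including its closure conditions.

### B. Analysis of the Dual Problems

The first result does not use Assumptions 1–3.

**Theorem V.1 (Feasibility).** Let $E,F,f,e,h$ have locally Lipschitz first derivatives. Let $(z^*,\lambda^*,\mu^*,\nu^*)$ solve Problem $P_\lambda$ with $x^*,\lambda^*\in C^1$ and $u^*,\mu^*\in C^0$. Suppose that $n_t\ge2n_F$, that $z,\lambda,\mu\in\mathcal V$, and that

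$$\|z-z^*\|_Y+\|\lambda-\lambda^*\|_{\rm Lip}+\|\mu-\mu^*\|_\infty+|\nu-\nu^*|\le\varepsilon\le1.$$

Then $(z,\lambda,\mu,\nu)$ solves Problem $P_{n\lambda}$ with

$$\delta=C\varepsilon,\qquad\delta_D=C\big(\varepsilon+d/n_t+W_{\dot\lambda^*}(\tau)\big).$$

Appendix B contains the proof. Ordinary Bernstein approximants give $\varepsilon\to0$ as $n_B\to\infty$. The relaxed system is therefore feasible with vanishing tolerances under the linear coupling $d/n_t\to0$. Section VI shows that this coupling does not make the minimizers converge.

To construct the covector mapping, set $\Gamma=h_uh_u^T+\operatorname{diag}(h_i^2)$ and solve the following linear initial value problem along $z_n$:

$$\begin{aligned}
\hat\mu&=-\Gamma^{-1}h_u\big(F_u^T+f_u^T\hat\lambda\big),\\
\dot{\hat\lambda}&=-F_x^T-f_x^T\hat\lambda-h_x^T\hat\mu,\qquad\hat\lambda^T(0)=-E_{x(0)}-\nu_n^Te_{x(0)}.
\end{aligned}\tag{14}$$

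The first line is a multiplier estimate of the type introduced by Glad and Polak [17]. Let $\lambda_n,\mu_n\in\mathcal V$ be best approximations of $\hat\lambda$ in $\|\cdot\|_{\rm Lip}$ and of $\hat\mu$ in $\|\cdot\|_\infty$. They are determined from the problem data and the output of the NLP.

**Theorem V.2 (Covector mapping).** In the setting of Theorem IV.1, with $\kappa_0$ small enough and $n_0$ large enough, a KKT multiplier of mass at most $K$ exists at $z_n$ in case (b). In either case, every KKT multiplier of mass at most $K$ has the following properties.

(i) We have $|\nu_n-\nu^*|\le C\varepsilon_n$. For every Lipschitz scalar function $g$,

$$\Big|\sum_kg(t_k)p_k-\int_0^1g\lambda^*dt\Big|+\Big|\sum_kg(t_k)q_k-\int_0^1g\mu^*dt\Big|\le C\varepsilon_n\|g\|_{\rm Lip}.$$

(ii) Equation (14) is well defined, and $\|\lambda_n-\lambda^*\|_{\rm Lip}+\|\mu_n-\mu^*\|_\infty\le C\varepsilon_n$.

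(iii) The tuple $(z_n,\lambda_n,\mu_n,\nu_n)$ solves Problem $P_{n\lambda}$ with the tolerance $\delta$ of Theorem IV.1 and with $\delta_D=C\varepsilon_n$.

Appendix C contains the proof. When $n_B\to\infty$ and $\kappa\to0$, rule (b) thus produces locally optimal solutions of Problem $P_{n\lambda}$ that converge in the sense postulated in [3].

## VI. Illustrative Example: Necessity of the Sampling Condition

Consider the scalar problem

$$\text{minimize}\quad-x(1)+\frac12\int_0^1u^2dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=0.\tag{15}$$

Its solution is $x^*=t$, $u^*=1$, $\lambda^*=-1$, $\nu^*=1$. Assumptions 1–3 hold with $\alpha=1/3$. The solution belongs to $\mathcal V$, so there is no approximation error.

**Theorem VI.1.** There is an absolute $c>0$ such that, for all $n_B\ge7$, $n_F\ge0$, $n_t\ge1$, and $\delta\ge0$, every local minimizer of Problem $P_n$ for Eq. (15) satisfies

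$$\max_k|u_n(t_k)-1|\ge c\min(1,\kappa).$$

Appendix D contains the proof. Together with Theorem IV.1, it gives the exact condition.

**Corollary VI.2.** For a sequence of orders with $n_B\to\infty$, the following are equivalent.

1. $n_B(n_B+n_F)/n_t\to0$.
2. For every problem satisfying Assumptions 1–3, there are tolerances $\delta\to0$ and, for all sufficiently large orders, local minimizers of Problem $P_n$ that converge uniformly to $z^*$.

In particular, the sampling rule $n_t>2n_F$ does not ensure uniform convergence. Neither does the starting choice $n_t=n_B$ suggested in [3].

## VII. Conclusions

For extremals satisfying Assumptions 1–3, the convergence hypothesis in the mixed Bernstein-Fourier covector mapping theorem can be replaced by an error estimate for local minimizers and their multipliers. As $n_B\to\infty$, the condition $n_B(n_B+n_F)/n_t\to0$ is necessary and sufficient for uniform convergence throughout this class. Necessity is proved for the equal-weight rule of [3]. Other quadrature rules, active pure state constraints, and convergence with the tolerance prescribed in [3] are not covered.

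## Appendix A: Proof of Theorem IV.1

Put $\eta=d^{-(2\beta+1)/3}$ and $\vartheta=\tau\sqrt M+\eta^{3/2}$. Then $\varepsilon_n=\sqrt M\vartheta$. For $\kappa_0\le1$,

$$w\le1/d\le\eta\le\varepsilon_n\le\kappa_0+n_0^{1/2-\beta}.\tag{16}$$

We take $\kappa_0$ small and $n_0$ large as needed.

**Step 1) Parametrization of the constraints.** Choose smooth functions $\psi_i\ge0$ on $\mathbb R$ with zero sets $A_i$, and let $\Psi=\operatorname{diag}(\psi_i)$. Consider the following equation for $y$:

$$h\big(x,v+h_u(x,v)^Ty\big)+\Psi(t)y=s.$$

Along the compact curve $(t,x,v,s)=(t,x^*,u^*,h^*)$, it has the solution $y=0$. Its Jacobian there is $h_u^*h_u^{*T}+\Psi$, which is positive definite by Assumption 2(i). Near the curve there is therefore a unique small solution $y$, smooth in $(t,x,v,s)$. The function $U=v+h_u(x,v)^Ty$ satisfies

$$U(t,x,v,h(x,v))=v,\qquad h_i\big(x,U(t,x,v,s)\big)=s_i\quad(t\in A_i).\tag{17}$$

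An *input* $\iota=(x_0,v(\cdot),s(\cdot))$ determines a trajectory through

$$\dot x=f(x,u),\qquad u=U(t,x,v,s),\qquad x(0)=x_0.\tag{18}$$

The input $\iota^*=(x^*(0),u^*,h^*)$ gives $z^*$. The linearization at $\iota^*$, with an added forcing $a$, is

$$\dot\xi=f_z^*\zeta-a,\qquad\omega=U_x^*\xi+U_v^*\bar v+U_s^*\bar s,\qquad\xi(0)=\xi_0.\tag{19}$$

Its coefficients are Lipschitz in $t$. Differentiating the second identity in Eq. (17) shows that $h_{i,z}^*\zeta=\bar s_i$ on $A_i$. Differentiating the first shows that each $\zeta$ in Assumption 2(ii) solves Eq. (19) with $a=0$ and input $(\xi(0),\omega,h_z^*\zeta)$.

Smooth functions vanishing on $A_i$ are dense among the $L^2$ functions vanishing there. By approximation and linear recombination, we can choose finitely many smooth inputs $\iota^j$, with $\bar s_i^j=0$ on $A_i$, whose unforced responses $\zeta^j$ make $e'(x_e^*)\xi_e^j$ the standard basis.

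Given $a,c\in L^2$ and a vector $b$, solve Eq. (19) with input $(0,0,c)$ and add a suitable combination of the $\zeta^j$. This produces $\zeta$ with

$$f_z^*\zeta-\dot\xi=a,\qquad e'(x_e^*)\xi_e=b,\qquad h_{i,z}^*\zeta=c_i\ \text{ on }A_i.\tag{20}$$

Gronwall's inequality gives

$$\|\zeta\|_Z\le C(\|a\|_2+|b|+\|c\|_2).\tag{21}$$

For Lipschitz $a,c$, the identities in Eq. (20) hold pointwise, and

$$\|\zeta\|_{\rm Lip}+\|\dot\xi\|_{\rm Lip}\le C(\|a\|_{\rm Lip}+|b|+\|c\|_{\rm Lip}).\tag{22}$$

**Step 2) A comparison trajectory.** As in Falk's estimates for variational inequalities [18], we weight the constraint slack by the multiplier:

$$S(z)=\sum_i\big\langle\mu_i^*\max(-h_i(z),0)\big\rangle.$$

We construct $\tilde z\in\mathcal V$ such that

$$\begin{gathered}
\Delta(\tilde z)\le d^{-3},\qquad\|\tilde z-z^*\|_Y\le C\eta,\\
\|\tilde z-z^*\|_Z^2+\langle|\tilde z-z^*|^2\rangle+S(\tilde z)\le C\eta^3.
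\end{gathered}\tag{23}$$

Extend $g=(u^*,h^*)$ continuously to $\mathbb R$ by constants. By Assumption 1, $\ddot g$ is a finite measure. Let $g_\eta$ be the convolution of $g$ with a smooth, even, nonnegative kernel of unit mass, scaled to $[-\eta,\eta]$. Put $m_\eta(t)=|\ddot g|([t-\eta,t+\eta])$. Evenness of the kernel gives $|g_\eta-g|\le\eta m_\eta$. Fubini's theorem and $w\le\eta$ give

$$m_\eta\le C,\qquad\int_0^1m_\eta\,dt+\langle m_\eta\rangle\le C\eta.\tag{24}$$

Let $\Phi(\iota,b)$ be the value of $e(x_e)$ for Eq. (18) with input $\iota+\sum_jb_j\iota^j$. This map is continuously differentiable near $(\iota^*,0)$ in the uniform norm, and $\Phi_b(\iota^*,0)=I$. For $\iota_\eta=(x^*(0),g_\eta)$, Gronwall's inequality gives

$$|\Phi(\iota_\eta,0)|\le C\|g_\eta-g\|_1\le C\eta^2.$$

For small $\eta$, the map $b\mapsto b-\Phi(\iota_\eta,b)$ is a $\frac12$-contraction of a fixed ball about the origin. Its fixed point satisfies $|b|\le C\eta^2$. The corresponding trajectory $z_\eta$ satisfies the dynamics and endpoint constraints. Another use of Gronwall's inequality gives $\|x_\eta-x^*\|_\infty\le C\eta^2$, and hence, pointwise,

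$$|z_\eta-z^*|+|\dot x_\eta-\dot x^*|\le C(\eta^2+\eta m_\eta).\tag{25}$$

On $A_i$ we have $h_i(z_\eta)=(h_i^*)_\eta\le0$. Off $A_i$ we have $h_i(z_\eta)\le-\sigma+C\eta<0$. Thus $z_\eta$ is feasible for Problem $P$. Moreover,

$$\mu_i^*|h_i(z_\eta)|\le C\eta^2m_\eta.\tag{26}$$

To see this, suppose that the left side is nonzero at $t$. Then $h_i^*(t)=0$, so $|h_i(z_\eta(t))|\le\eta m_\eta(t)$. Also, $h_i^*<0$ at some point of $[0,1]$ within distance $\eta$ of $t$. The multiplier $\mu_i^*$ vanishes there, so $\mu_i^*(t)\le C\eta$.

The $r$th derivative of the input is $O(\eta^{-r})$. Repeated differentiation of Eq. (18) gives $\|(\dot x_\eta,u_\eta)\|_{W^{r,\infty}}\le C_r\eta^{-r}$. Since $\eta d=d^{2(1-\beta)/3}$, we can fix $r$ with $(\eta d)^{-r}\le d^{-4}$. For $n_0>r$, Lemma II.1 provides $\tilde z\in\mathcal V$ with $\|\tilde z-z_\eta\|_Y\le Cd^{-4}$. Feasibility of $z_\eta$ and Eqs. (24)–(26) now give Eq. (23) for large $n_0$.

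**Step 3) Coercivity on the grid.** Define

$$R(\zeta)=|e'(x_e^*)\xi_e|^2+\int_0^1\Big(|f_z^*\zeta-\dot\xi|^2+\sum_i\mu_i^*(h_{i,z}^*\zeta)^2\Big)dt.$$

Given $\zeta\in Z$, solve Eq. (20) with $a=f_z^*\zeta-\dot\xi$, $b=e'(x_e^*)\xi_e$, and $c_i=\mathbf 1_{\{\mu_i^*>\sigma\}}h_{i,z}^*\zeta$. By Eq. (21), the solution $\zeta_1$ satisfies $\|\zeta_1\|_Z^2\le CR(\zeta)$. Since $\{\mu_i^*>\sigma\}\subset A_i$, Assumption 3 applies to $\zeta-\zeta_1$. Boundedness of $\Omega$ and Young's inequality yield a constant $C_1$ with

$$\Omega(\zeta)+C_1R(\zeta)\ge\tfrac\alpha2\|\zeta\|_Z^2\qquad(\zeta\in Z).$$

Define $\Omega_n,R_n$ by replacing the integrals with $\langle\cdot\rangle$. The integrands are quadratic forms in $(\zeta,\dot\xi)$ with Lipschitz coefficients. For small $\kappa_0$, Eq. (4) therefore gives, for all $\zeta\in\mathcal V$,

$$\Omega_n(\zeta)+C_1R_n(\zeta)\ge\tfrac\alpha4\|\zeta\|_Z^2,\qquad\langle|\zeta|^2\rangle+|\xi_e|^2\le C\|\zeta\|_Z^2.\tag{27}$$

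**Step 4) Growth of the cost.** The constants in this step do not depend on $\rho\le1$. Suppose that $z,\tilde z\in\mathcal B$, and put $\zeta=z-\tilde z$. Introduce

$$L_n(z)=J_n(z)+\nu^{*T}e(x_e)+\big\langle\lambda^{*T}(f(z)-\dot x)+\mu^{*T}h(z)\big\rangle.$$

The definitions of $S$ and $K_0$ imply

$$|L_n(z)-J_n(z)+S(z)|\le K_0\Delta(z).\tag{28}$$

By Eq. (7),

$$L_n'(z^*)\zeta=[\lambda^{*T}\xi]_0^1-\langle\dot\lambda^{*T}\xi+\lambda^{*T}\dot\xi\rangle=-\mathcal E\big(\dot\lambda^{*T}\xi+\lambda^{*T}\dot\xi\big).$$

Both $\lambda^*$ and $\dot\lambda^*$ are Lipschitz, so Eq. (5) bounds this by $C\tau\sqrt M\|\zeta\|_Z$. The functional $L_n$ depends on $\dot x$ only through a fixed linear term. Hence Eqs. (23) and (27), with the Cauchy-Schwarz inequality, give $|(L_n'(\tilde z)-L_n'(z^*))\zeta|\le C\eta^{3/2}\|\zeta\|_Z$. Taylor's formula yields

$$L_n(z)-L_n(\tilde z)\ge\tfrac12\Omega_n(\zeta)-C\rho\|\zeta\|_Z^2-C\vartheta\|\zeta\|_Z.\tag{29}$$

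Each linearized constraint in $R_n$ is the difference of the corresponding nonlinear constraints at $z$ and $\tilde z$, up to an error $C\rho|\zeta|$ or $C\rho|\xi_e|$. On $\mathcal B$ we have $\Delta\le C\rho$, and $|h_i|\le C\rho$ wherever $\mu_i^*>0$. Also, $\sum_i\langle\mu_i^*|h_i(z)|\rangle\le S(z)+K_0\Delta(z)$. Since $\Delta(\tilde z)+S(\tilde z)\le C\vartheta^2$, it follows that

$$R_n(\zeta)\le C\rho\big(\Delta(z)+S(z)+\vartheta^2+\|\zeta\|_Z^2\big).\tag{30}$$

Combining Eqs. (27)–(30), we obtain

$$\begin{aligned}
J_n(z)-J_n(\tilde z)\ge{}&(\alpha/8-C\rho)\|\zeta\|_Z^2-C\vartheta\|\zeta\|_Z-C\vartheta^2\\
&+(1-C\rho)S(z)-(K_0+C\rho)\Delta(z).
\end{aligned}$$

Fix $\rho$ with $C\rho\le\min(1,\alpha/16)$. Then take $n_0$ large enough that $\tilde z\in\mathcal B$. Young's inequality gives

$$J_n(z)+(K_0+1)\Delta(z)\ge J_n(\tilde z)+\tfrac\alpha{32}\|z-\tilde z\|_Z^2-C\vartheta^2\qquad(z\in\mathcal B).\tag{31}$$

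**Step 5) Conclusion.** Both problems have minimizers, because $\mathcal B$ is compact and $\tilde z$ is admissible. In case (a), $J_n(z_n)\le J_n(\tilde z)$ and $\Delta(z_n)\le d^{-3}\le\vartheta^2$. In case (b), $J_n(z_n)+K\Delta(z_n)\le J_n(\tilde z)+K\vartheta^2$. In both cases, Eq. (31) gives

$$\|z_n-\tilde z\|_Z^2+\delta\le C\vartheta^2.$$

Theorem III.1 then gives $\|z_n-\tilde z\|_Y\le C\sqrt M\vartheta=C\varepsilon_n$. Together with Eqs. (16) and (23), this proves Eq. (9).

Finally, choose $\kappa_0,n_0$ so that $C\varepsilon_n<\rho$. Then $z_n$ is interior to $\mathcal B$. In either case it minimizes $J_n$ over $\{z\in\mathcal B:\Delta(z)\le\delta\}$, so it is a local minimizer of Problem $P_n$. ∎

## Appendix B: Proof of Theorem V.1

Every basis function satisfies $\|\chi\|_\infty\le1$ and $\|\dot\chi\|_\infty\le2\pi d$. Feasibility of $z^*$, Eq. (7), and Lipschitz continuity give $\Delta(z)\le C\varepsilon$ and Eq. (12) with tolerance $C\varepsilon$.

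Up to $O(\varepsilon)$, the expression in Eq. (13) equals $[\lambda^T\chi]_0^1-\langle\dot\lambda^{*T}\chi+\lambda^T\dot\chi\rangle$. Since $\|\dot\lambda-\dot\lambda^*\|_\infty\le\varepsilon$, it therefore equals

$$-\mathcal E(\dot\lambda^{*T}\chi)-\mathcal E(\lambda^T\dot\chi)+O(\varepsilon).$$

By Eq. (1), the first term has norm at most $W_{\dot\lambda^*}(\tau)+Cd\tau$. For trigonometric $\chi$, Eq. (6) bounds the second by $Cn_F\tau$.

For Bernstein $\chi$, use $\dot b_{j,m}=m(b_{j-1,m-1}-b_{j,m-1})$, where terms with indices out of range are zero. Each Bernstein polynomial is unimodal with values in $[0,1]$, so its variation is at most 2. Hence $\operatorname{Var}(\lambda\dot\chi)\le Cn_B$, and Eq. (1) bounds the second term by $Cn_B\tau$. ∎

## Appendix C: Proof of Theorem V.2

**Step 1) Existence.** Let $G(z)$ collect $e(x_e)$ and the nodal values of $f(z)-\dot x$ and $h(z)$. Then $K\Delta(z)=\max_{\theta\in\Sigma}\theta^TG(z)$, where $\Sigma$ is the compact convex set of families $(\nu,p_k,q_k)$ with $q_k\ge0$ and mass at most $K$.

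In case (b), $z_n$ is an unconstrained local minimizer of $J_n+K\Delta$ on $\mathcal V$. The chain rule for a finite convex function composed with a smooth map [19, Theorem 10.6] gives $\theta\in\Sigma$ with

$$J_n'(z_n)+\theta^TG'(z_n)=0,\qquad\theta^TG(z_n)=K\delta.$$

The first identity is Eq. (10). Each term of $\theta^TG(z_n)$ is at most $\delta$ times the corresponding part of the mass. The second identity forces equality in every term, which is Eq. (11).

**Step 2) Weak convergence.** Let $\|a\|_{\rm Lip}+|b|+\|c\|_{\rm Lip}\le1$, and take $\zeta$ from Eq. (20). By Eq. (22) and Lemma II.1, there is $\zeta_n\in\mathcal V$ with $\|\zeta_n-\zeta\|_Y\le C/d$.

Insert $\zeta_n$ into Eq. (10). Replace $z_n$ by $z^*$, $\zeta_n$ by $\zeta$, and the quadrature of $F_z^*\zeta$ by its integral. Because the mass is at most $K$, the total error is at most $C(\varepsilon_n+1/d+w)\le C\varepsilon_n$.

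If $q_{k,i}>0$, then $h_i(z_n(t_k))=\delta\ge0$. Thus $h_i^*(t_k)\ge-C\varepsilon_n\ge-\sigma$, so $t_k\in A_i$ and $(h_{i,z}^*\zeta)(t_k)=c_i(t_k)$. We conclude that

$$\Big|E'(x_e^*)\xi_e+\int_0^1F_z^*\zeta\,dt+\nu_n^Tb+\sum_k\big(p_k^Ta(t_k)+q_k^Tc(t_k)\big)\Big|\le C\varepsilon_n.$$

Since $\mu_i^*$ vanishes off $A_i$, Eq. (7) and integration by parts give

$$E'(x_e^*)\xi_e+\int_0^1F_z^*\zeta\,dt+\nu^{*T}b+\int_0^1(\lambda^{*T}a+\mu^{*T}c)\,dt=0.$$

Subtracting, and varying $a,b,c$ separately, proves (i).

**Step 3) Uniform convergence.** Assumption 2(i) makes $\Gamma^*$ uniformly positive definite. By Eq. (9), the same holds along $z_n$. The identities $\mathcal L_u^*=0$ and $\mu_i^*h_i^*=0$ show that $(\lambda^*,\mu^*)$ solves Eq. (14) with $(z^*,\nu^*)$ in place of $(z_n,\nu_n)$. The coefficients and initial values of the two linear problems differ by $O(\varepsilon_n)$. Gronwall's inequality gives

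$$\|\hat\lambda-\lambda^*\|_{\rm Lip}+\|\hat\mu-\mu^*\|_\infty\le C\varepsilon_n.$$

Because $\dot\lambda^*$ and $\mu^*$ are Lipschitz, Lemma II.1 places $\lambda^*$ and $\mu^*$ within $C/d$ of $\mathcal V$ in these norms. The triangle inequality proves (ii).

Finally, $\kappa_0\le1/2$ implies $n_t\ge2n_F$, and $d/n_t\le\kappa$. Theorem V.1 with $\varepsilon=C\varepsilon_n$ gives Eqs. (12) and (13) with $\delta_D=C\varepsilon_n$. Since $\Delta(z_n)\le\delta$, this proves (iii). ∎

## Appendix D: Proof of Theorem VI.1

Put $m=n_B-1\ge6$, $N=n_F$, and $\varepsilon=\max_k|u_n(t_k)-1|$. For $v\in\mathcal V(m,N)$, the variation $(\int_0^tv,\,v)$ lies in $\mathcal V$ and leaves every constraint residual unchanged. Local optimality therefore implies, for any $\delta$,

$$\langle u_nv\rangle=\int_0^1v\,dt\qquad\big(v\in\mathcal V(m,N)\big).\tag{32}$$

We test this identity with functions concentrated at the endpoints.

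**Case 1) $N\ge m$.** Let $\ell$ be the largest odd integer with $6\ell\le m$, and put $H=\ell N$. Then $\ell\ge m/18$, so $H\ge cM$. Define the even polynomials

$$T(s)=\frac{\sin(\ell\arcsin(s/2))}{\ell s/2},\qquad Q(s)=(1-s^2)^2(\ell s)^2T(s)^6.$$

The degree of $Q$ is $6\ell$. On $[-1,1]$, the $j$th derivative of the numerator of $T$ is $O(\ell^j)$. Writing the numerator as the integral of its derivative gives $|T^{(j)}|\le C\ell^j$. For $\ell|s|\ge1$, the quotient rule gives $|T^{(j)}|\le C\ell^j/(\ell|s|)$. Hence

$$|Q^{(j)}(s)|\le C\ell^j(1+\ell|s|)^{-4}\qquad(|s|\le1,\ j=0,1,2).\tag{33}$$

Set $G(y)=Q(N/y)$ for $|y|\ge N$ and $G(y)=0$ otherwise, and let

$$v(t)=\sum_{k\in\mathbb Z}G(k)\,\mathrm e^{2\pi\mathrm ikt}.$$

For $j\ge1$, the series $\sum_{k\ne0}k^{-2j}\mathrm e^{2\pi\mathrm ikt}$ is a multiple of the Bernoulli polynomial of degree $2j$ on $[0,1]$. Since $Q(0)=0$, it follows that $v\in\mathcal V(m,N)$. Also, $\int_0^1v\,dt=G(0)=0$.

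We have $0\le G(y)\le C\min(1,H^2/y^2)$. Since $T(s)\ge2/\pi$ for $\ell|s|\le1/2$, we also have $G\ge c$ on $[2H,4H]$. Thus $v(0)\ge cH$ and $\|v\|_\infty\le CH$. Discrete orthogonality of the exponentials gives

$$\langle v\rangle=wv(0)+wn_t\sum_{j\in\mathbb Z}G(jn_t)\ge cwH.\tag{34}$$

Because $Q$ has double zeros at $\pm1$, the derivative $G'$ is absolutely continuous. By Eq. (33),

$$\int_{\mathbb R}|G''|\,dy=\frac1N\int_{-1}^1|(s^2Q')'|\,ds\le\frac CH.$$

Consequently,

$$4\sin^2(\pi t)\,|v(t)|\le\sum_k|G(k+1)-2G(k)+G(k-1)|\le C/H,$$

and so

$$|v(t)|\le C\min\Big\{H,\ \frac1{H\sin^2\pi t}\Big\}.\tag{35}$$

This majorant has integral $O(1)$ and variation $O(H)$. Equation (1) gives $\langle|v|\rangle\le C(1+wH)$. By Eqs. (32) and (34),

$$cwH\le\langle v\rangle=\langle(1-u_n)v\rangle\le C\varepsilon(1+wH).$$

Since $wH\ge c\kappa$, the claim follows.

**Case 2) $N<m$.** Here $M\le4m^2$. For nonnegative $v$ with $\langle v\rangle>0$, Eq. (32) implies

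$$\varepsilon\ge1-\frac1{\langle v\rangle}\int_0^1v\,dt.\tag{36}$$

If $n_t<32C_0^2$, take $v=(2t-1)^2$. Then $\langle v\rangle=(n_t+2)/(3n_t)$, so $\varepsilon\ge2/(n_t+2)\ge c$.

Otherwise let $\ell\ge2$ be the largest integer with $\ell\le m/2$ and $8C_0^2\ell^2\le n_t$. Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put $p=\ell^{-1}\sum_{j<\ell}p_j(0)p_j$. Since $p_j(0)^2=2j+1$, we have $\|p\|_2=1$ and $p(0)=\ell$.

Take $v=p^2$. Theorem III.1 for polynomials gives $\|\ddot v\|_1\le4C_0^2\ell^4$. The error of the trapezoidal rule is at most $\tau^2\|\ddot v\|_1/8$. Therefore

$$\sum_{k=0}^{n_t}v(t_k)\ge n_t-C_0^2\tau\ell^4+\frac{\ell^2}2\ge n_t+1+\frac{\ell^2}8.$$

Thus $\langle v\rangle\ge1+w\ell^2/8$, while $\int_0^1v\,dt=1$. Since $\ell^2\ge c\min(m^2,n_t)$, Eq. (36) gives $\varepsilon\ge c\min(1,\kappa)$. ∎

**Sharpness of Theorem III.1.** There is always a nonzero $v\in\mathcal V$ with $\|v\|_\infty^2\ge cM\|v\|_2^2$. For $n_F<n_B$, take the polynomial $p$ above with $\ell=n_B+1$. For $n_F\ge n_B\ge7$, take the function of Case 1 and use Eq. (35). In the remaining cases, take the Dirichlet kernel of degree $n_F$. The inequality $\|v\|_\infty^2\le\|v\|_2^2+2\|v\|_2\|\dot v\|_2$ then shows that the order $M$ in the derivative bound cannot be lowered either.

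## References

[1] Cichella, V., Kaminer, I., Walton, C., Hovakimyan, N., and Pascoal, A., "Optimal Multivehicle Motion Planning Using Bernstein Approximants," *IEEE Transactions on Automatic Control*, Vol. 66, 2021, pp. 1453–1467.

[2] Cichella, V., Kaminer, I., Walton, C., Hovakimyan, N., and Pascoal, A., "Consistency of Approximation of Bernstein Polynomial-Based Direct Methods for Optimal Control," *Machines*, Vol. 10, 2022, Paper 1132.

[3] Mudrik, L., Kragelund, S., and Kaminer, I., "Mixed Bernstein-Fourier Approximants for Optimal Trajectory Generation with Periodic Behavior," arXiv:2504.17969, 2025.

[4] Gong, Q., Ross, I. M., Kang, W., and Fahroo, F., "Connections Between the Covector Mapping Theorem and Convergence of Pseudospectral Methods for Optimal Control," *Computational Optimization and Applications*, Vol. 41, 2008, pp. 307–335.

[5] Cichella, V., Kaminer, I., Walton, C., Hovakimyan, N., and Pascoal, A., "Costate Estimation and Covector Mapping for Bernstein Polynomial Direct Methods in Optimal Control," arXiv:2611.00250, 2026.

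[6] Ispiryan, M., Makaryan, V., Poghosyan, L., and Bakaryan, T., "Beyond Periodicity: Fourier Methods for Optimal Control," arXiv:2610.17386, 2026.

[7] Malanowski, K., Büskens, C., and Maurer, H., "Convergence of Approximations to Nonlinear Optimal Control Problems," *Mathematical Programming with Data Perturbations*, Marcel Dekker, 1998, pp. 253–284.

[8] Kang, W., "On the Rate of Convergence for the Pseudospectral Optimal Control of Feedback Linearizable Systems," arXiv:0904.0833, 2009.

[9] Hager, W. W., Liu, J., Mohapatra, S., Rao, A. V., and Wang, X.-S., "Convergence Rate for a Gauss Collocation Method Applied to Constrained Optimal Control," *SIAM Journal on Control and Optimization*, Vol. 56, 2018, pp. 1386–1411.

[10] Wilson, M. W., "Necessary and Sufficient Conditions for Equidistant Quadrature Formula," *SIAM Journal on Numerical Analysis*, Vol. 7, 1970, pp. 134–141.

[11] Coppersmith, D., and Rivlin, T. J., "The Growth of Polynomials Bounded at Equally Spaced Points," *SIAM Journal on Mathematical Analysis*, Vol. 23, 1992, pp. 970–983.

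[12] Erdélyi, T., "Inequalities for Exponential Sums," *Sbornik: Mathematics*, Vol. 208, 2017, pp. 433–464.

[13] DeVore, R. A., and Lorentz, G. G., *Constructive Approximation*, Springer, 1993.

[14] Herremans, A., and Huybrechs, D., "Efficient Function Approximation in Enriched Approximation Spaces," arXiv:2308.05652, 2023.

[15] Adcock, B., Hansen, A. C., and Shadrin, A., "A Stability Barrier for Reconstructions from Fourier Samples," *SIAM Journal on Numerical Analysis*, Vol. 52, 2014, pp. 125–139.

[16] Han, S.-P., and Mangasarian, O. L., "Exact Penalty Functions in Nonlinear Programming," *Mathematical Programming*, Vol. 17, 1979, pp. 251–269.

[17] Glad, T., and Polak, E., "A Multiplier Method with Automatic Limitation of Penalty Growth," *Mathematical Programming*, Vol. 17, 1979, pp. 140–155.

[18] Falk, R. S., "Error Estimates for the Approximation of a Class of Variational Inequalities," *Mathematics of Computation*, Vol. 28, 1974, pp. 963–971.

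[19] Rockafellar, R. T., and Wets, R. J.-B., *Variational Analysis*, Springer, 1998.
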